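# The Exact Uniform Error of Fractal Perturbations of the Nadaraya–Watson Estimator under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** The fractal interpolation function $f_{[\hat m]}$ built from a Nadaraya–Watson estimator $\hat m$ is a noisy version of the fractal perturbation $f_{[m]}$ of the regression function $m$. We determine how much the construction amplifies the uniform error, and how much of this amplification is unavoidable. We assume equally spaced data, Gaussian errors, a standard kernel with a polynomial bandwidth $d$, and $K$ knot intervals of comparable lengths. The scaling factors are prescribed and have modulus at most $s<1$, and those of modulus close to $s$ are not too rare. The maximal stochastic error is then asymptotically multiplied by an explicit constant, which depends on $\log K/\log(1/d)$ and ranges from $(1-s^2)^{-1/2}$ to $(1-s)^{-1}$. When the factors are equal and positive, or are fixed with a single one of largest modulus, we also find the limit law, which is not of Gumbel type. For $m$ in a Hölder class of exponent $\beta\le1$, we obtain the minimax risk for estimating $f_{[m]}$ with its exact constant. The estimator $f_{[\hat m]}$ does not attain it. An estimator with corrected endpoints and a separate bandwidth for each level of the construction does.

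**Keywords:** Nadaraya–Watson estimator; fractal interpolation; maximal deviation; exact minimax constant; generalized random energy model

## 1. Introduction

Fitting an irregular curve to noisy observations involves two tasks. The noise must be reduced, and the fitted curve must be given a suitable fine structure. Kernel regression deals with the first task and fractal interpolation with the second. When they are combined, the noise that survives smoothing is copied to every scale of the fitted curve.

The uniform error of kernel estimators themselves is well understood. Their maximal deviation has a Gumbel limit law [1,2]. Korostelev [3] found the exact minimax risk in the uniform norm for Hölder functions of exponent at most one, and it is attained by a kernel estimator. See [4,5] for extensions.

Fractal interpolation functions (FIFs) go back to Barnsley [6], and the fractal perturbation $u\mapsto f_{[u]}$ was studied as a linear operator by Navascués [7]. Moments and distributions of FIFs through noisy data were investigated in [8–11]. Luor and Liu [12] applied the operator to the Nadaraya–Watson estimator $\hat m$ and bounded $\sup_t\mathbf E|f_{[\hat m]}(t)-m(t)|^2$ by a quantity with a positive limit. A positive limit cannot be avoided in general, because $f_{[\hat m]}$ approximates $f_{[m]}$, the curve that would have been drawn without noise, rather than $m$.

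We ask how large the uniform error $\|f_{[\hat m]}-f_{[m]}\|_\infty$ is, and whether perturbing $\hat m$ is the best way to recover $f_{[m]}$. The operator norm gives an amplification of at most $(1+s)/(1-s)$, where $s$ bounds the scaling factors. We know of no earlier exact result. Under the assumptions of Sections 2 and 3, the answers are expressed through

$$\Lambda_r(\theta)=\max\Big\{\sum_{n\ge0}s^nz_n:\ z_n\ge0,\ \ \sum_{n=0}^jz_n^r\le1+j\theta\ \text{ for all }j\ge0\Big\},\tag{1}$$

where $\theta\in[0,1]$ compares the number of knots with the bandwidth. The maximal stochastic error is amplified by $\Lambda_2(\theta)$ (Theorem 1). The minimax risk is Korostelev's risk multiplied by $\Lambda_{2+1/\beta}(\theta)$ (Theorem 3), and the risk of $f_{[\hat m]}$ exceeds it by a factor bounded away from one (Theorem 2 and Corollary 2).

For $r=2$, problem (1) has the form of the ground state problem in Derrida's generalized random energy model [13,14], from which we take the idea of constraining all partial sums. In that model, independent variables are placed on a tree. Here all levels use the same noise, and an orbit can return to a place it has already visited. We handle such returns by removing cycles, which also play a central role in ergodic optimization with random potentials [15]. Our minimax lower bound builds on the cusps with random signs of [3].

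Throughout, $I=[0,1]$, $|A|$ is Lebesgue measure or cardinality, and the data are

$$Y_j=m(t_j)+\epsilon_j,\qquad t_j=j/N,\qquad j=0,\dots,N,$$

where the $\epsilon_j$ are independent $\mathcal N(0,\sigma^2)$ variables and $\sigma>0$. For fixed $0<\beta\le1$ and $\lambda>0$, let $\Sigma$ be the class of functions on $I$ with $|m(t)-m(t')|\le\lambda|t-t'|^\beta$. Limits are taken as $N\to\infty$. The letter $C$ denotes constants independent of $N$ and $m$.

## 2. Fractal Interpolation Functions and the Constant $\Lambda_r$

Let $K\ge2$ and $0=\xi_0<\dots<\xi_K=1$. Put $I_i=[\xi_{i-1},\xi_i)$, with the point $1$ added to $I_K$. We assume that $\tau/K\le|I_i|\le\alpha/K$ for fixed $\tau,\alpha>0$, so that $|I_i|\le c_1:=1-\tau/2$. Fix $0<s<1$ and take scaling factors with $|s_i|\le s$. The number $K$, the knots and the factors are nonrandom and may depend on $N$. The setting of [12] has $K=N$.

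Let $L_i(t)=\xi_{i-1}+|I_i|t$. For $u\in C[I]$, let $p_u(t)=(1-t)u(0)+tu(1)$. The FIF $f_{[u]}$ is the unique continuous solution of

$$f_{[u]}(t)=u(t)+s_i\,(f_{[u]}-p_u)(L_i^{-1}(t)),\qquad t\in I_i .\tag{2}$$

Define $Tt=L_i^{-1}(t)$ and $S(t)=s_i$ for $t\in I_i$. Put $S_0=1$ and $S_n(t)=S(t)S(Tt)\cdots S(T^{n-1}t)$. If $g$ is continuous and vanishes at $0$ and $1$, the same is true of $S\cdot g\circ T$. Iterating (2) gives

$$f_{[u]}=p_u+\sum_{n\ge0}S_n\cdot(u-p_u)\circ T^n=\sum_{n\ge0}S_n\cdot u\circ T^n-\sum_{n\ge1}S_n\cdot p_u\circ T^n .\tag{3}$$

Hence $f_{[u]}$ is linear in $u$, and $\|f_{[u]}\|_\infty\le\frac{1+s}{1-s}\|u\|_\infty$. Equation (2) also gives $\|f_{[m]}-m\|_\infty\ge\frac12\max_i|s_i|\,\|m-p_m\|_\infty$. Thus $f_{[m]}$ stays away from a nonlinear $m$ unless the factors tend to zero.

Lower bounds require that nearly extreme factors are not too rare. We use the following condition: there is a sign $\kappa\in\{-1,1\}$, possibly depending on $N$, such that

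$$\mu_\delta:=\sum_{i:\ \kappa s_i\ge s-\delta}|I_i|=N^{-o(1)}\qquad\text{for every fixed }\delta>0.\tag{4}$$

Condition (4) holds in each of these cases:

- $|s_i|=s$ for all $i$;
- $K=N^{o(1)}$ and $\max_i|s_i|=s$;
- $K\to\infty$ and $s_i=g(\xi_i)$, where $g$ is continuous and $\|g\|_\infty=s$.

**Lemma 1.** *The map $T$ preserves Lebesgue measure, and under this measure the indices of the intervals containing $t,Tt,T^2t,\dots$ are independent. For an interval $A\subset I$, a Borel set $E\subset I$, $n\ne n'$ and $\ell>0$,*

$$|A\cap T^{-1}E|\le(|A|+2\alpha/K)|E|,\qquad |\{t:|T^nt-T^{n'}t|\le\ell\}|\le4\ell/\tau .$$

**Proof.** We have $|I_i\cap T^{-1}E|=|I_i||E|$. This gives the first two assertions. It also gives the first inequality, since the intervals $I_i$ meeting $A$ have total length at most $|A|+2\alpha/K$.

For the second inequality, invariance allows us to take $n'=0<n$. On a branch of $T^n$ of length $h\le c_1$, the function $T^nt-t$ has slope $1/h-1\ge\tau/(2h)$. This branch contributes at most $4\ell h/\tau$, and we sum over the branches. □

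Next we solve (1). Let $r>1$, $r'=r/(r-1)$ and $\rho=s^{r'}$. For $0\le\theta\le1$, let $c_\theta$ be the unique number in $[\theta,1]$ with $\sum_{n\ge0}(c_\theta\rho^n-\theta)_+=1-\theta$. Put

$$y_n=\max\{c_\theta\rho^n,\theta\},\qquad x_n=y_n^{1/r}.\tag{5}$$

**Lemma 2.** *We have $\Lambda_r(\theta)=\sum_ns^nx_n$. The function $\Lambda_r$ is continuous and nondecreasing, with $\Lambda_r(0)=(1-s^{r'})^{-1/r'}$ and $\Lambda_r(1)=(1-s)^{-1}$. Moreover:*

*(i) $(1-\rho)\rho^n\le y_n\le1$, and $\sum_{n\in J}y_n\le1+(|J|-1)\theta$ for every nonempty finite set $J$.*

*(ii) If $0<\zeta\le1$, $w_n\ge0$ and $\sum_{n\le j}w_n\le1+j\theta$ for all $j$, then $\sum_ns^nx_n(w_n/y_n)^\zeta\le\Lambda_r(\theta)$.*

**Proof.** The definition of $c_\theta$ gives $\sum_n(y_n-\theta)=1-\theta$ and $1-\theta\le c_\theta-\theta+c_\theta\rho/(1-\rho)$. These imply (i).

Put $\nu_n=s^nx_n/y_n$. If $\theta=0$, then $\nu_n$ is constant and $\sum\nu_nw_n\le\sum\nu_ny_n$. If $\theta>0$, then $\nu_n=\min\{c_\theta^{-1/r'},s^n\theta^{-1/r'}\}$ decreases to zero. Whenever $\nu_j>\nu_{j+1}$, we have $y_n=\theta$ for all $n>j$, and therefore $\sum_{n\le j}y_n=1+j\theta$. Thus, again,

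$$\sum_n\nu_nw_n=\sum_j(\nu_j-\nu_{j+1})\sum_{n\le j}w_n\le\sum_n\nu_ny_n=\sum_ns^nx_n .$$

Since $z^\zeta\le1-\zeta+\zeta z$ for $z\ge0$, the sum in (ii) is at most $\sum s^nx_n$. The case $\zeta=1/r$, together with (i), shows that $(x_n)$ solves (1). This proves the formula for $\Lambda_r$ and (ii).

Monotonicity is clear from (1). Continuity holds because $c_\theta$ is the unique root of a jointly continuous equation on a compact set. The endpoint values follow from $c_0=1-\rho$ and from $y_n=1$ when $\theta=1$. □

The solution passes through infinitely many regimes. Put $\theta_j=(\sum_{n=0}^j\rho^{-n}-j)^{-1}$, so that $\theta_0=1$ and $\theta_j\downarrow0$. For $\theta_{j+1}\le\theta\le\theta_j$ we have $c_\theta=(1+j\theta)/\sum_{n\le j}\rho^n$, and

$$\Lambda_r(\theta)=(1+j\theta)^{1/r}\Big(\frac{1-\rho^{j+1}}{1-\rho}\Big)^{1/r'}+\frac{\theta^{1/r}s^{j+1}}{1-s}.$$

## 3. The Nadaraya–Watson Estimator along Orbits

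By a *kernel* we mean a fixed, even, nonnegative function $k$ with integral one that vanishes outside $(-1,1)$ and is Hölder continuous on $\mathbb R$ with some exponent $\gamma\in(0,1]$. A bandwidth $d=d_N$ is *admissible* if $N^{-1+c_2}\le d\le N^{-c_2}$ for some fixed $c_2>0$. The Nadaraya–Watson estimator is

$$\hat m(t)=\sum_{j=0}^NW_j(t)Y_j,\qquad W_j(t)=\frac{k((t-t_j)/d)}{\sum_lk((t-t_l)/d)} .$$

We write

$$b=\lambda d^\beta\!\int|z|^\beta k(z)\,dz,\qquad v=\frac{\sigma\|k\|_2}{\sqrt{Nd}},\qquad a=\sqrt{2\log(1/d)},\qquad\theta=\min\Big\{1,\frac{\log K}{\log(1/d)}\Big\}.\tag{6}$$

Let $Z=(\hat m-\mathbf E\hat m)/v$. The Gaussian variable $Z(t)$ depends only on the errors at design points within distance $d$ of $t$.

**Lemma 3.** *The following hold uniformly over $N^{-1+c_2}\le d\le N^{-c_2}$.*

*(i) $\operatorname{Var}Z(t)\le C$ on $I$, and $\operatorname{Var}Z(t)=1+o(1/\log N)$ on $[d,1-d]$. At $t=0,1$ the variance tends to $2$.*

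*(ii) $\sum_j|W_j(t)-W_j(t')|\le C(|t-t'|/d)^\gamma$ and $\mathbf E|Z(t)-Z(t')|^2\le C(|t-t'|/d)^{2\gamma}$.*

*(iii) $\lambda\sum_jW_j(t)|t_j-t|^\beta\le(1+o(1))b$ on $I$, with equality on $[d,1-d]\cup\{0,1\}$. In particular, $\|\mathbf E\hat m-m\|_\infty\le(1+o(1))b$ for $m\in\Sigma$.*

**Proof.** Let $D_t=[-t/d,(1-t)/d]\cap[-1,1]$. For each of the Hölder functions $g=k$, $k^2$ and $|z|^\beta k$,

$$\frac1{Nd}\sum_jg\Big(\frac{t_j-t}d\Big)=\int_{D_t}g+O\big((Nd)^{-\min\{\beta,\gamma\}}\big).$$

The interval $D_t$ contains $[0,1]$ or $[-1,0]$, so $\int_{D_t}k\ge1/2$. This proves (i).

At most $CNd$ of the differences $W_j(t)-W_j(t')$ are nonzero, and each is bounded by $C(Nd)^{-1}(|t-t'|/d)^\gamma$. This proves (ii).

For $y\le1$, the $k$-weighted mean of $|z|^\beta$ on $[0,y]$ is at most its weighted mean on $[0,1]$. As $k$ is even, (iii) follows. □

By (3), we must control the noise along the whole orbit $t,Tt,T^2t,\dots$. The next two lemmas do this from above and from below. We fix

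$$q=\lfloor(\log N)^{1/10}\rfloor,$$

and note that $q^3=o(a)$, $\log\log N=o(q)$ and $s^qa\to0$.

**Lemma 4.** *Let $d$ be admissible, and let $a$ and $\theta$ be given by (6). Let $d_0,\dots,d_q\in[e^{-C_0q}d,d]$ for a fixed $C_0$, and let $Z_n$ be the process $Z$ formed from the same errors with bandwidth $d_n$. There is a random variable $\Delta\ge0$ with $\mathbf E\Delta\to0$ such that*

$$\sum_{n=0}^jZ_n(T^nt)^2\le(1+j\theta)(a+\Delta)^2\qquad\text{for all }t\in I\text{ and }0\le j\le q .\tag{7}$$

**Proof.** *Step 1: discretization.* Put $h=e^{-(C_0+1)q}d$, and let $\mathcal G$ be an equally spaced grid in $I$ with mesh in $[h/2,h]$. Define

$$\Delta_1=\sum_{n\le q}\ \sup_{|t-t'|\le h}|Z_n(t)-Z_n(t')| .$$

We use Dudley's inequality ([16], Corollary 2.2.8). For a centered continuous Gaussian process whose increments have standard deviations bounded by a metric, the expected oscillation over pairs at distance at most $\delta$ is at most $C\int_0^\delta\sqrt{\log\mathcal P(u)}\,du$, where $\mathcal P(u)$ is the packing number. By Lemma 3(ii), we may take $\delta=Ce^{-\gamma q}$ and $\mathcal P(u)\le CNu^{-1/\gamma}$. Hence $\mathbf E\Delta_1\le Cqe^{-\gamma q}\sqrt{\log N}\to0$.

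For $z\in\mathcal G\cap[d,1-d]$, put $Q(z)=\max_{n\le q}Z_n(z)^2$. At the remaining $e^{O(q)}$ grid points put $Q(z)=0$, and let $Q_\partial$ be the maximum of all $Z_n(z)^2$ at those points. With $\zeta=1-1/\log N$, Lemma 3(i) gives

$$\mathbf EQ_\partial=O(q),\qquad\mathbf Ee^{\zeta Q(z)/2}\le(q+1)\sqrt{2\log N}\le e^{O(q)} .\tag{8}$$

*Step 2: counting chains.* Let $1\le\ell\le q+1$. A sequence $z_1,\dots,z_\ell$ in $\mathcal G$ is an *open chain with tolerance* $w$ if, for each $l<\ell$, some index $i_l$ satisfies $|z_l-L_{i_l}(z_{l+1})|\le w$. It is a *closed chain* if this also holds for $l=\ell$, with $z_{\ell+1}=z_1$. It is *separated* if its points are more than $2d$ apart from one another. We assign the costs

$$\big(1+(\ell-1)\theta\big)\frac{a^2}2\quad\text{to an open chain},\qquad\ell\theta\,\frac{a^2}2\quad\text{to a closed chain}.$$

Take $w=2(q+1)d$. We claim that the number of chains of a given kind and length is at most $\exp(\text{cost}+O(q^2))$.

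If $\theta=1$, this follows from $|\mathcal G|\le e^{O(q)}/d$. Otherwise $K=e^{\theta a^2/2}$. For an open chain, choose $z_\ell$ and the $\ell-1$ indices. For a closed chain, choose only the $\ell$ indices. Since the $L_i$ contract by at least the factor $c_1$, these choices determine a unique sequence that satisfies the chain relations exactly. Each $z_l$ is within $w/(1-c_1)$ of the corresponding point of that sequence. This leaves $e^{O(q)}$ possibilities for each $z_l$, which proves the claim.

Let $R$ be the positive part of the maximum of $\frac\zeta2\sum_lQ(z_l)-\text{cost}$ over all separated chains of both kinds with tolerance $w$. Along a separated chain the variables $Q(z_l)$ are independent. The claim and (8) give $\mathbf Ee^R\le e^{O(q^2)}$, and therefore $\mathbf ER=O(q^2)$.

*Step 3: removing cycles.* Given $t$ and $j$, let $z_n$ be a grid point nearest to $T^nt$. Then $z_0,\dots,z_j$ is an open chain with tolerance $2d$.

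If the current chain is not separated, choose positions $l<l'$ with $|z_l-z_{l'}|\le2d$ and $l'-l$ minimal, and remove $z_l,\dots,z_{l'-1}$. The removed points form a separated closed chain, and the remaining points form an open chain. In both, the tolerance has increased by at most $2d$.

After at most $q$ removals, the original sequence has been split into one separated open chain and at most $q$ separated closed chains, all with tolerance $w$. Their costs add up to exactly $(1+j\theta)a^2/2$. Consequently

$$\sum_{n\le j}Z_n(z_n)^2\le(1+j\theta)(a^2+R'),\qquad R'=(\zeta^{-1}-1)a^2+(q+1)(2\zeta^{-1}R+Q_\partial).$$

Here $\mathbf ER'=O(q^3)=o(a)$. Minkowski's inequality now gives (7) with $\Delta=\Delta_1+R'/(2a)$. □

**Lemma 5.** *Suppose that independent random elements are attached to the design points. Let $0<d<1$, let $\theta$ be as in (6), and let $y_n$ be given by (5) for some $r>1$. Let $n_0\ge0$, $D\ge1$ and $0<\eta<1$, and let $\mathcal T\subset I$ be a Borel set of positive measure.*

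*Call $t\in\mathcal T$ regular if $t,Tt,\dots,T^{n_0}t$ are more than $2Dd$ away from one another and from $\{0,1\}$. For regular $t$ and $n\le n_0$, let $\mathcal E_n(t)$ be an event, jointly measurable in $t$ and the random elements, that depends only on the elements within distance $Dd$ of $T^nt$. Assume that*

$$\mathbf P(\mathcal E_n(t))\ge D^{-1}d^{(1-\eta)y_n}.$$

*Then the regular points $t$ at which all of $\mathcal E_0(t),\dots,\mathcal E_{n_0}(t)$ occur form a set of positive measure, except with probability at most*

$$|\mathcal T|^{-1}d^\eta\big(C(n_0+1)^2D^2\big)^{n_0+1},\tag{9}$$

*where $C$ depends only on $\tau$ and $\alpha$.*

**Proof.** By Lemma 1, the points of $\mathcal T$ that are not regular have measure at most $C(n_0+1)^2Dd$. If this exceeds $|\mathcal T|/2$, then (9) exceeds one for a suitable $C$. We may therefore assume that the set $\mathcal T'$ of regular points satisfies $|\mathcal T'|\ge|\mathcal T|/2$. Put

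$$X(t)=\prod_{n\le n_0}\frac{\mathbf 1_{\mathcal E_n(t)}}{\mathbf P(\mathcal E_n(t))},\qquad X=\int_{\mathcal T'}X(t)\,dt .$$

The factors of $X(t)$ are independent, so $\mathbf EX(t)=1$ and $\mathbf EX=|\mathcal T'|$.

Fix $t\in\mathcal T'$, and let $A$ be the set of points of $I$ within $2Dd$ of $\{t,\dots,T^{n_0}t\}$. For $t'\in\mathcal T'$, let $J=\{n\le n_0:T^nt'\in A\}$. If $J$ is empty, then $X(t)$ and $X(t')$ are independent. Otherwise, replace the indicators of $\mathcal E_n(t')$, $n\in J$, by one. All remaining factors are independent, so Lemma 2(i) yields

$$\mathbf E[X(t)X(t')]\le\prod_{n\in J}Dd^{-(1-\eta)y_n}\le D^{|J|}d^{-(1-\eta)(1+(|J|-1)\theta)} .$$

Both $d$ and $1/K$ are at most $d^\theta$. Lemma 1 therefore gives $|A\cap T^{-1}E|\le C(n_0+1)Dd^\theta|E|$ for every Borel set $E$. By induction on $|J|$ and invariance,

$$\Big|\bigcap_{n\in J}T^{-n}A\Big|\le\big(C(n_0+1)D\big)^{|J|}d^{1+(|J|-1)\theta}.$$

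Multiply the last two bounds, sum over nonempty $J$, and integrate over $t$. We obtain

$$\operatorname{Var}X\le|\mathcal T'|\,d^\eta\big(1+C(n_0+1)D^2\big)^{n_0+1}.$$

Chebyshev's inequality for $\mathbf P(X=0)$ completes the proof. □

We always apply Lemma 5 with $D=\log N$, and usually with the following set. For fixed $0<\delta<s$ and $n_0$, let

$$\mathcal T(\delta,n_0)=\{t:\kappa S(T^nt)\ge s-\delta\text{ for }0\le n<n_0\},\qquad\bar\delta=\delta^{\min\{\beta,\gamma\}}+s^{n_0}.$$

Under (4), this set has measure $\mu_\delta^{n_0}=N^{-o(1)}$. Hence (9) tends to zero for $\eta=\delta$ and admissible $d$. On this set,

$$\kappa^nS_n(t)\ge(s-\delta)^n\quad(n\le n_0),\qquad\sum_{n\ge0}|S_n(t)-(\kappa s)^n|\le C\bar\delta .\tag{10}$$

Constants that multiply $\bar\delta$ never depend on $\delta$ or $n_0$.

## 4. The Uniform Error of the Fractal Perturbation

We begin with the stochastic error

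$$V_N=v^{-1}\|f_{[\hat m]}-\mathbf Ef_{[\hat m]}\|_\infty=\|f_{[Z]}\|_\infty ,$$

whose law does not depend on $m$. Let $G_0$ and $G_1$ be independent standard normal variables.

**Theorem 1.** *Let $k$ be a kernel and let $d$ be admissible.*

*(a) If (4) holds, then $\mathbf E|V_N/a-\Lambda_2(\theta)|\to0$.*

*(b) If $s_i=s$ for all $i$, then for every sequence $K=K_N\ge2$,*

$$V_N-\Lambda_2(\theta)\,a\ \longrightarrow\ \frac{\sqrt2\,s}{1-s}\max\{|G_0|,|G_1|\}\quad\text{in distribution.}$$

*(c) Suppose that $K$, the knots and the factors do not depend on $N$, and that exactly one index $i_*$ satisfies $|s_{i_*}|=s$. If $t_*$ is the fixed point of $L_{i_*}$, then*

$$V_N-\frac a{\sqrt{1-s^2}}\ \longrightarrow\ \frac{s\sqrt{2t_*^2+2(1-t_*)^2}}{1-s_{i_*}}\,|G_0|\quad\text{in distribution.}$$

**Proof.** We use (5) with $r=2$. Write $f_{[Z]}=F-\Pi$, where

$$F=\sum_{n\ge0}S_n\cdot Z\circ T^n,\qquad\Pi=\sum_{n\ge1}S_n\cdot p_Z\circ T^n .$$

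The variables $Z(0)$ and $Z(1)$ are independent for large $N$, and their variances tend to $2$. With $U=\max\{|Z(0)|,|Z(1)|\}$, we have $\|\Pi\|_\infty\le sU/(1-s)$.

Lemma 4 with all $d_n=d$ gives $\|Z\|_\infty\le a+\Delta$. Hence the terms of $F$ with $n>q$ contribute at most $Cs^q(a+\Delta)$, which tends to zero in $L^1$. For the other terms we use (7) and Lemma 2(ii) with $\zeta=1/2$. This gives

$$V_N\le\Lambda_2(\theta)a+\frac{sU}{1-s}+o_{L^1}(1).\tag{11}$$

For the lower bounds, the Gaussian tail estimate and Lemma 3(i) give

$$\mathbf P\big(\pm Z(t)\ge(1-\eta)ax_n\big)\ge(Ca)^{-1}d^{(1-\eta)y_n},\tag{12}$$

uniformly in $t\in[d,1-d]$, $n\ge0$ and $0<\eta<1$.

(a) Apply Lemma 5 on $\mathcal T(\delta,n_0)$, with $\eta=\delta$, to the events $\{\kappa^nZ(T^nt)\ge(1-\delta)ax_n\}$. With probability tending to one, they all occur at some $t$. By (10) and the bound on $\|Z\|_\infty$, at that point

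$$f_{[Z]}(t)\ge(\Lambda_2(\theta)-C\bar\delta)a-C(\Delta+U).\tag{13}$$

Since $\bar\delta$ can be made arbitrarily small, the bounded variable $(\Lambda_2(\theta)-V_N/a)_+$ tends to zero in probability. Together with (11), this proves (a).

For (b) and (c) we need a sharper lower bound. Let $\mathcal T$ be a nonrandom Borel set with $|\mathcal T|\ge e^{-O(q)}$ on which $|S_n|=s^n$ for all $n\le q$. Take $n_0=q$ and $\eta=(\log N)^{-2/3}$, and consider, for each choice of sign, the events

$$\{\pm\operatorname{sgn}(S_n(t))Z(T^nt)\ge(1-\eta)ax_n\}.$$

The bound (9) is at most $\exp(-c_2(\log N)^{1/3}+O(q\log\log N))$, which tends to zero. Since $\eta a\to0$ and $s^qa\to0$, we obtain

$$\min\Big\{\sup_{\mathcal T}F,\ \sup_{\mathcal T}(-F)\Big\}\ge\Lambda_2(\theta)a-o_{\mathbf P}(1).\tag{14}$$

(b) Fix $0<\delta<1$. Let $\mathcal T$ consist of the points $t$ such that each of $t,\dots,T^{2q}t$ lies in an interval $I_i$ with $\xi_{i-1}<\delta$. Then $|\mathcal T|\ge\delta^{2q+1}$.

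On $\mathcal T$ we have $T^nt\le\delta+c_1T^{n+1}t$ for $n\le2q$. Thus $T^nt\le C\delta+c_1^q$ for $n\le q$, and

$$\Big|\Pi(t)-\frac{sZ(0)}{1-s}\Big|\le C(\delta+o(1))U .$$

Since (14) covers both signs,

$$V_N\ge\Lambda_2(\theta)a+\frac{s|Z(0)|}{1-s}-C\delta U-o_{\mathbf P}(1).$$

The symmetric argument gives the same bound with $Z(1)$. As $\delta$ is arbitrary, (11) shows that $V_N=\Lambda_2(\theta)a+sU/(1-s)+o_{\mathbf P}(1)$. This proves (b).

(c) Let $\mathcal T_j=\{t:T^nt\in I_{i_*}\text{ for }0\le n<j\}$ and $\Pi_*=s_{i_*}p_Z(t_*)/(1-s_{i_*})$. On $\mathcal T_j$ we have $S_n=s_{i_*}^n$ and $|T^nt-t_*|\le c_1^{j-n}$ for $n\le j$. Hence $|\Pi-\Pi_*|\le e_jU$ on $\mathcal T_j$, where the numbers $e_j$ do not depend on $N$ and tend to zero. Using (14) on $\mathcal T_q$ and $\Lambda_2(\theta)\ge\Lambda_2(0)$, we get

$$V_N\ge\frac a{\sqrt{1-s^2}}+|\Pi_*|-o_{\mathbf P}(1).$$

For the upper bound, note that $\theta=O(1/\log N)$, so $q\theta a\to0$. By (7) and the Cauchy–Schwarz inequality,

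$$|F(t)|\le a\Big(\sum_nS_n(t)^2\Big)^{1/2}+o_{\mathbf P}(1)$$

uniformly in $t$. Fix $j$. Outside $\mathcal T_j$, the sum of squares is smaller than $(1-s^2)^{-1}$ by a fixed positive amount. Therefore $\sup_{I\setminus\mathcal T_j}|f_{[Z]}|-a/\sqrt{1-s^2}\to-\infty$ in probability. On $\mathcal T_j$,

$$|f_{[Z]}|\le\frac a{\sqrt{1-s^2}}+|\Pi_*|+e_jU+o_{\mathbf P}(1).$$

Letting $j\to\infty$ gives $V_N=a/\sqrt{1-s^2}+|\Pi_*|+o_{\mathbf P}(1)$, and (c) follows. □

The constant in Theorem 1 is not determined by the largest pointwise variance. Suppose that $s_i=s$ and that $K\ge3$ and the knots are fixed. At an interior fixed point of $T$, the standard deviation of $f_{[Z]}$ is asymptotically at least $(1-s)^{-1}$. Nevertheless, $V_N/a\to(1-s^2)^{-1/2}$.

The proof also explains why the limits are not of Gumbel type. They come from the noise at the two endpoints, which the line $p_{\hat m}$ spreads over the whole curve.

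**Corollary 1.** *In the setting of Theorem 1(b), suppose that $Nd^{2\beta+1}\to0$. Let $\Phi$ be the standard normal distribution function. For $z>0$, the band*

$$f_{[\hat m]}\pm v\Big(\Lambda_2(\theta)a+\frac{\sqrt2\,sz}{1-s}\Big)$$

*contains the whole graph of $f_{[m]}$ with probability tending to $(2\Phi(z)-1)^2$, uniformly in $m\in\Sigma$.*

**Proof.** By (3) and Lemma 3(iii), $\|\mathbf Ef_{[\hat m]}-f_{[m]}\|_\infty\le Cb=o(v)$. Now apply Theorem 1(b). □

To include the bias, we use random regression functions made of cusps

$$\varphi_h(z)=(h-\lambda|z|^\beta)_+ .$$

Let $d$ be admissible, put $H=2+2^{1/\beta}$, and fix a finite set of labels. Each design point is declared *active* with probability $1/(Nd)$, and receives a uniform label and a uniform sign $\omega=\pm1$. All these choices are independent of one another and of the errors. An active point is a *center* if its distance from $0$, from $1$ and from every other active point exceeds $Hd$.

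**Lemma 6.** *For large $N$, the following hold.*

*(i) Every sum of cusps $\pm\varphi_{h_c}(\cdot-c)$ with $0<h_c\le\lambda d^\beta$, placed at the centers and possibly at $0$ and $1$, belongs to $\Sigma$.*

*(ii) Fix $0<\delta<1$, and let $t$ be more than $2(H+1)d$ away from $\{0,1\}$. The event that a center with a prescribed label and sign lies within $\delta d$ of $t$ depends only on the choices within distance $(H+1)d$ of $t$. Its probability is bounded below by a positive constant independent of $t$ and $N$.*

**Proof.** Each cusp satisfies the Hölder condition. Points in the supports of different cusps are at least $2^{1/\beta}d$ apart, and the values of the sum at these points differ by at most $2\lambda d^\beta$. This proves (i).

In (ii) there are at least $\delta Nd$ candidate points, and at most one of them is a center. Each is a center with probability at least $(Nd)^{-1}(1-1/(Nd))^{2HNd+1}$, and labels and signs are independent of this event. □

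For an estimator $\tilde f$ with values in $C[I]$, define

$$\mathcal R(\tilde f)=\sup_{m\in\Sigma}\mathbf E\|\tilde f-f_{[m]}\|_\infty .$$

**Theorem 2.** *Assume (4). Let $k$ be a kernel, let $d$ be admissible, and put $B=\frac1{1-s}+\frac s{1-\kappa s}$. Then*

$$(1-o(1))\big(Bb+\Lambda_2(\theta)va\big)\le\mathcal R(f_{[\hat m]})\le(1+o(1))\Big(\frac{1+s}{1-s}\,b+\Lambda_2(\theta)va\Big).$$

*When $\kappa=1$, the two bounds are asymptotically equal.*

**Proof.** The upper bound follows from (3), Lemma 3(iii) and (11).

For the lower bound, use a single label. Let $m$ have a cusp of height $\lambda d^\beta$ and sign $\omega_c$ at each center $c$, and cusps of the same height and sign $\kappa$ at $0$ and $1$. Put $g=\sum_jW_j(\cdot)m(t_j)-m$, so that $f_{[\hat m]}-f_{[m]}=f_{[g]}+vf_{[Z]}$. By Lemma 3, $\|g\|_\infty\le(1+o(1))b$ and

$$g(c)=-(1+o(1))\omega_cb,\qquad g(0),\,g(1)=-(1+o(1))\kappa b .$$

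Moreover, $|g(t)-g(c)|\le C\bar\delta b$ whenever $|t-c|\le\delta d$.

Let $\mathcal E_n(t)$ be the event that a center with sign $-\kappa^n$ lies within $\delta d$ of $T^nt$ and that $\kappa^nZ(T^nt)\ge(1-\delta)ax_n$, where $x_n$ corresponds to $r=2$. By Lemma 6 and (12), Lemma 5 applies on $\mathcal T(\delta,n_0)$ with $\eta=\delta$. With probability tending to one, all these events occur at some $t$. At that point (13) holds, and (3) and (10) give

$$f_{[g]}(t)\ge b\Big(\sum_{n\ge0}s^n+\kappa\sum_{n\ge1}(\kappa s)^n-C\bar\delta-o(1)\Big)=b\,(B-C\bar\delta-o(1)).$$

The supremum over $\Sigma$ is at least the average over this random $m$. Letting $\bar\delta\to0$ after $N\to\infty$ completes the proof. □

## 5. Minimax Estimation of the Fractal Perturbation

Korostelev [3] proved that the minimax uniform risk for estimating $m\in\Sigma$ itself is asymptotic to

$$\psi=\Big(\frac{(\beta+1)\,\lambda^{1/\beta}\sigma^2}{2\beta^2}\cdot\frac{\log N}N\Big)^{\beta/(2\beta+1)} .$$

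The corresponding kernel and bandwidth are

$$k_*(z)=\frac{\beta+1}{2\beta}(1-|z|^\beta)_+,\qquad d_*=(\psi/\lambda)^{1/\beta}.$$

Let $b_*,v_*,a_*,\theta_*$ be the quantities (6) for this pair, and put $r=2+1/\beta$. Direct integration gives

$$b_*=\frac\psi{2\beta+1},\qquad v_*a_*\sim\frac{2\beta\psi}{2\beta+1},\qquad\frac N{\sigma^2}\|\varphi_h\|_2^2\sim\Big(\frac h\psi\Big)^ra_*^2 ,\tag{15}$$

where the last relation is uniform in $h>0$. In this section, $x_n$ and $y_n$ are given by (5) for this $r$ and for $\theta=\theta_*$.

Let $\hat m_n$ be the Nadaraya–Watson estimator with kernel $k_*$ and bandwidth

$$d_n=x_n^{1/\beta}d_*\quad(n\le q),\qquad d_n=d_*\quad(n>q).$$

Let $\tilde p$ be the line that agrees at $0$ and $1$ with the estimator of kernel $k_*$ and bandwidth $N^{-1/(2\beta+1)}$. This smaller bandwidth is also used at the boundary in [5]. With $\chi(t)=\min\{1,Nt,N(1-t)\}$, define

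$$f^*=\tilde p+\sum_{n\ge0}S_n\cdot\big(\chi\cdot(\hat m_n-\tilde p)\big)\circ T^n .\tag{16}$$

The function $f^*$ is continuous. It is a non-stationary fractal function in the sense of Massopust [17].

**Theorem 3.** *Assume (4). Then*

$$\inf_{\tilde f}\mathcal R(\tilde f)\sim\mathcal R(f^*)\sim\Lambda_{2+1/\beta}(\theta_*)\,\psi ,$$

*where the infimum is over all estimators. In particular, if $K=N^{o(1)}$, the minimax risk is asymptotic to*

$$\big(1-s^{(2\beta+1)/(\beta+1)}\big)^{-(\beta+1)/(2\beta+1)}\,\psi .$$

*If $K\ge1/d_*$, it is asymptotic to $\psi/(1-s)$.*

**Proof.** *Upper bound.* Lemma 3 gives $\mathbf E\|\tilde p-p_m\|_\infty=O(N^{-\beta/(2\beta+1)})=o(\psi)$. Also $\|(1-\chi)(m-p_m)\|_\infty\le2\lambda N^{-\beta}=o(\psi)$. Comparing (16) with (3), we obtain, uniformly in $m\in\Sigma$,

$$\|f^*-f_{[m]}\|_\infty\le\sup_t\sum_{n\ge0}s^n|\hat m_n-m|(T^nt)+o_{L^1}(\psi).$$

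By Lemmas 3 and 4, the terms with $n>q$ contribute $O(s^q\psi)=o(\psi)$ in expectation.

For $n\le q$, Lemma 2(i) gives $e^{-C_0q}d_*\le d_n\le d_*$ for a fixed $C_0$. The bias of $\hat m_n$ is at most $(1+o(1))b_*x_n$, and

$$\hat m_n-\mathbf E\hat m_n=v_*x_n^{-1/(2\beta)}Z_n=v_*x_ny_n^{-1/2}Z_n .$$

Apply Lemma 4, and then Lemma 2(ii) with $\zeta=1/2$. For every $t$, this gives

$$\sum_{n\le q}s^n|\hat m_n-m|(T^nt)\le\Lambda_r(\theta_*)\big((1+o(1))b_*+v_*(a_*+\Delta)\big).$$

By (15), $\mathcal R(f^*)\le(1+o(1))\Lambda_r(\theta_*)\psi$.

*Lower bound.* Fix $\delta$, $n_0$ and a positive integer $n_1$. Use the construction of Lemma 6 with $d=d_*$ and labels $(l,n)$, where $1\le l\le n_1$ and $0\le n\le n_0$. At a center $c$ with label $(l,n)$, place a cusp with sign $\omega_c$ and height $h_n=(1-\delta)\psi x_n$. Their sum $m$ belongs to $\Sigma$ and satisfies $p_m=0$ and $\|m\|_\infty\le\psi$.

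For such a center, put

$$\Gamma_c=\sigma^{-2}\sum_j\varphi_{h_n}(t_j-c)Y_j,\qquad A_n^2=\sigma^{-2}\sum_j\varphi_{h_n}(t_j-c)^2 .$$

The number $A_n$ does not depend on $c$. A Riemann sum and (15) give $A_n^2\sim(1-\delta)^ry_na_*^2$. Hence $1\le A_n^2\le(1-\delta)y_na_*^2$ for large $N$.

Call $c$ *ambiguous* if $|\Gamma_c|\le1$. The cusps have disjoint supports. Given the active points, labels and signs, $\Gamma_c$ therefore has law $\mathcal N(\omega_cA_n^2,A_n^2)$, and $c$ is ambiguous with probability at least

$$(CA_n)^{-1}e^{-A_n^2/2}\ge(Ca_*)^{-1}d_*^{(1-\delta)y_n}.$$

For each $l$, let $\mathcal E_n(t)$ be the event that an ambiguous center with label $(l,n)$ lies within $\delta d_*$ of $T^nt$. By Lemma 6, we can apply Lemma 5 on $\mathcal T(\delta,n_0)$ with $\eta=\delta$. We obtain an event $\Omega_N$, with $\mathbf P(\Omega_N)\to1$, on which the following holds: for every $l$ there are a point $t^{(l)}\in\mathcal T(\delta,n_0)$ and ambiguous centers $c_{l,0},\dots,c_{l,n_0}$ with

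$$|T^nt^{(l)}-c_{l,n}|\le\delta d_*\qquad(0\le n\le n_0).$$

All these centers are distinct, since their labels differ.

Condition on the data, the active points and the labels. This determines whether $\Omega_N$ occurs, and it determines any given estimator $\tilde f$. On $\Omega_N$ we fix the points $t^{(l)}$ and the centers $c_{l,n}$. By Bayes' formula, the signs of the centers are conditionally independent, and $\omega_c=\pm1$ has conditional probability $(1+e^{\mp2\Gamma_c})^{-1}$. At an ambiguous center, both probabilities exceed $1/9$.

Choose $\iota_l=\pm1$ with $\iota_l\tilde f(t^{(l)})\le0$. With conditional probability at least $9^{-n_0-1}$, we have $\omega_{c_{l,n}}=\iota_l\kappa^n$ for all $n\le n_0$. In that case, (3) and (10) imply

$$|\tilde f-f_{[m]}|(t^{(l)})\ge\iota_lf_{[m]}(t^{(l)})\ge\sum_{n\le n_0}(s-\delta)^n(h_n-\delta^\beta\psi)-\frac{s^{n_0+1}\psi}{1-s}\ge(\Lambda_r(\theta_*)-C\bar\delta)\psi .$$

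These $n_1$ events are conditionally independent. Consequently, when $\bar\delta$ is small, every estimator satisfies

$$\mathcal R(\tilde f)\ge\mathbf P(\Omega_N)\Big(1-(1-9^{-n_0-1})^{n_1}\Big)(\Lambda_r(\theta_*)-C\bar\delta)\psi .$$

Let $N\to\infty$, then $n_1\to\infty$, and finally $\bar\delta\to0$. This proves the lower bound. The two special cases follow from Lemma 2. □

**Corollary 2.** *Assume (4), and let $B$ be as in Theorem 2. Put*

$$h_*=B^{1/(2\beta+1)}\Lambda_2(\theta_*)^{2\beta/(2\beta+1)}\psi .$$

*For every kernel and every admissible bandwidth,*

$$\mathcal R(f_{[\hat m]})\ge(1-o(1))h_*\ge(1-o(1))\Big(1+\frac{s(1-s)}{1-\kappa s}\Big)^{1/(2\beta+1)}\inf_{\tilde f}\mathcal R(\tilde f).$$

*Thus $f_{[\hat m]}$ is not asymptotically minimax. If $\kappa=1$, the kernel $k_*$ and the bandwidth $(h_*/(B\lambda))^{1/\beta}$ give $\mathcal R(f_{[\hat m]})\sim h_*$.*

**Proof.** By passing to subsequences, we may assume that $\log(1/d)/\log N$ converges. If the limit differs from $1/(2\beta+1)$, then $(b+va)/\psi\to\infty$, and the first inequality follows from Theorem 2. Otherwise $a\sim a_*$ and $\theta-\theta_*\to0$.

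Let $g(z)=(h_*-B\lambda|z|^\beta)_+$. By (15) and scaling, $\|g\|_2\sim\Lambda_2(\theta)\sigma a/\sqrt N$. Integrate the inequality $h_*\le B\lambda|z|^\beta+g(z)$ against $d^{-1}k(z/d)$. The Cauchy–Schwarz inequality gives

$$h_*\le Bb+d^{-1/2}\|k\|_2\|g\|_2=Bb+(1+o(1))\Lambda_2(\theta)va .$$

Equality holds for the stated kernel and bandwidth. Theorem 2 now yields the first inequality and the last assertion.

Finally, Hölder's inequality, Lemma 2(i) and (1) give

$$\Lambda_r(\theta_*)=\sum_ns^ny_n^{\beta/(2\beta+1)}\le(1-s)^{-1/(2\beta+1)}\Lambda_2(\theta_*)^{2\beta/(2\beta+1)} .$$

Since $(1-s)B=1+s(1-s)/(1-\kappa s)$, the second inequality follows from Theorem 3. □

When $K\ge1/d_*$, and in particular when $K=N$ as in [12], all the bandwidths in (16) equal $d_*$. Then $f^*$ is the ordinary fractal perturbation of $\tilde p+\chi\cdot(\hat m_0-\tilde p)$. In this case, correcting the two endpoint values is enough to reach the minimax risk.

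**Example 1.** *Take ten equal intervals and the scaling factors in Table 1 of [12], and keep them fixed as $N\to\infty$. The factor of largest modulus is $s_7=-0.36$, so $s=0.36$, $\kappa=-1$ and $t_*=2/3$. The operator bound allows the noise to be amplified by $2.125$. By Theorem 1(c), the true asymptotic factor is about $1.072$, and the limit law is that of approximately $0.279\,|G_0|$. For $\beta=1/2$, the minimax risk is asymptotically about $1.248\,\psi$, while the asymptotic risk of $f_{[\hat m]}$ is at least $1.399\,\psi$.*

## 6. Conclusions

For Gaussian errors on an equally spaced design, and under condition (4), one variational problem describes both the noise in a fractal perturbation and the difficulty of estimating it. With exponent $2$, problem (1) gives the maximal stochastic error of $f_{[\hat m]}$. With exponent $2+1/\beta$, it gives the minimax risk and the bandwidths that attain it. The number of knots matters only through its logarithm relative to that of the bandwidth.

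The results are asymptotic, and we do not claim that the constants are accurate for small samples. The scaling factors are prescribed, and the estimator (16) uses $\beta$, $\lambda$ and $\sigma$. For $\kappa=-1$, Theorem 2 gives two-sided bounds rather than the exact risk of $f_{[\hat m]}$, although the minimax risk is exact in that case too. Factors selected from the data, and arrays of factors that violate (4), remain to be studied.

## References

1. Bickel, P.J.; Rosenblatt, M. On some global measures of the deviations of density function estimates. *Ann. Stat.* **1973**, *1*, 1071–1095.
2. Härdle, W. Asymptotic maximal deviation of M-smoothers. *J. Multivar. Anal.* **1989**, *29*, 163–179.
3. Korostelev, A.P. An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Teor. Veroyatnost. i Primenen.* **1993**, *38*, 875–882.
4. Donoho, D.L. Asymptotic minimax risk for sup-norm loss: Solution via optimal recovery. *Probab. Theory Relat. Fields* **1994**, *99*, 145–170.
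5. Gaïffas, S. Sharp estimation in sup norm with random design. arXiv:math/0509634.
6. Barnsley, M.F. Fractal functions and interpolation. *Constr. Approx.* **1986**, *2*, 303–329.
7. Navascués, M.A. Fractal polynomial interpolation. *Z. Anal. Anwend.* **2005**, *24*, 401–418.
8. Luor, D.-C. Fractal interpolation functions for random data sets. *Chaos Solitons Fractals* **2018**, *114*, 256–263.
9. Luor, D.-C. Statistical properties of linear fractal interpolation functions for random data sets. *Fractals* **2018**, *26*, 1850009.
10. Luor, D.-C. On the distributions of fractal functions that interpolate data points with Gaussian noise. *Chaos Solitons Fractals* **2020**, *135*, 109743.
11. Kumar, M.; Upadhye, N.S.; Chand, A.K.B. Linear fractal interpolation function for data set with random noise. *Fractals* **2022**.
12. Luor, D.-C.; Liu, C.-W. Fractal perturbation of the Nadaraya–Watson estimator. *Fractal Fract.* **2022**, *6*, 680.
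13. Derrida, B. A generalization of the random energy model which includes correlations between energies. *J. Phys. Lett.* **1985**, *46*, 401–407.
14. Bovier, A.; Kurkova, I. Derrida's generalised random energy models 1: Models with finitely many hierarchies. *Ann. Inst. Henri Poincaré Probab. Stat.* **2004**, *40*, 439–480.
15. Ding, J.; Li, Z.; Zhang, Y. On the prevalence of the periodicity of maximizing measures. arXiv:2303.00536.
16. van der Vaart, A.W.; Wellner, J.A. *Weak Convergence and Empirical Processes*; Springer: New York, NY, USA, 1996.
17. Massopust, P.R. Non-stationary fractal interpolation. arXiv:1907.00627.
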